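\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tf}[1]{\mathbf{#1}}
\newcommand{\wt}[1]{\widetilde{\mathbf{#1}}}
\newcommand{\wh}[1]{\widehat{\mathbf{#1}}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title{Robust Distributed Control of Descriptor Networks:\\
A Short Proof by Computing Modulo Stable Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For networks with strongly stabilizable and detectable descriptor
realizations, we give an elementary proof of the robust stabilization
theorem of Speril\u{a}, Oar\u{a}, Ciubotaru and Sab\u{a}u, under its
original hypotheses. Up to stable terms, a distributed control law obeys
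the same equation as its centralized counterpart, and the theorem
reduces to one matrix identity. We also prove directly that their convex
procedure terminates and that, on a feasible problem, it returns a
solution if suitably initialized. A small residual certifies a solution
if it lies below an explicit multiple of the margin in the matrix
inequalities. An example shows that neither of these two qualifications
can be dropped.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A \emph{Network Realization Function} (NRF) implements a controller as
$u=\tf\Phi u+\tf\Gamma y$, so that the sparsity of $\tf\Phi$ and
$\tf\Gamma$ determines which signals are exchanged \cite{NRF}. The design
method of \cite{source} rests on a robust stabilization theorem
\cite[Theorem III.1]{source}: one $\mathcal H_\infty$ bound ensures that
such a law stabilizes a whole ball of possibly improper networks. A
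second theorem \cite[Theorem IV.1]{source} concerns an iterative search
for a sparse law which meets that bound.

The proof of the first theorem in \cite{source} has several layers. It
invokes the Youla Parametrization for descriptor systems \cite{takaba},
builds an augmented generalized plant that also measures $u$, and writes
the uncertainty as a linear fractional transformation of that plant. It
then combines the Small Gain Theorem with the nominal NRF stability
theorem of \cite{NRF}, which is stated there for strictly proper plants.
The proof of the second theorem passes through a rank constraint, three
theorems from \cite{DV} and a limit in a regularization parameter.

Our aim is to remove these layers. For centralized controllers,
robustness to coprime factor uncertainty follows from perturbing a
B\'ezout identity, as in the work of Vidyasagar and Kimura \cite{VK}
(see also \cite{GM}). We show that, if stable signals are discarded, this
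classical calculation also covers NRF implementations, improper plants,
well-posedness and descriptor variables. The idea of studying stability
through quotients of signal spaces is not new either; see Blumthaler and
Oberst \cite{BO}. We need only a rudimentary form of it.

\subsection{Paper structure and contributions}

Section \ref{sec:prelim} gives a test for internal stability and one
lemma on realizations. The remainder is organized as follows:
\begin{enumerate}
\item Section \ref{sec:theory} establishes the main result,
\cite[Theorem III.1]{source}, in full. The proof uses only linear algebra
and the maximum modulus principle, and no result from \cite{source},
\cite{NRF} or \cite{takaba};
\item Section \ref{sec:algo} establishes a precise form of
\cite[Theorem IV.1]{source}, with conditions on the initialization and on
the tolerance. Convergence of the cost follows from the triangle
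inequality;
\item Section \ref{sec:example} shows that the latter theorem is false if
it is read without such conditions.
\end{enumerate}
Section \ref{sec:end} concludes, and the Appendix contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nomenclature and definitions}

Transfer Function Matrices (TFMs) and signals are real-rational in $s$
and may be improper. They are \emph{stable} if they have no poles in the
closed right half-plane or at infinity. We write $\|\cdot\|$,
$\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, nuclear and
$\mathcal H_\infty$ norms, $\mathcal D(\cdots)$ for a block-diagonal
matrix, $R^{\rm diag}$ for the diagonal part of $R$, and
$\sym(R):=\frac12(R+R^\top)$. The lower linear fractional transformation
is $\mathcal F_\ell(\tf T,\tf K):=\tf T_{11}+\tf T_{12}\tf K(I-\tf
T_{22}\tf K)^{-1}\tf T_{21}$. For two signals, define
\[
a\sim b\iff a-b\text{ is stable}.
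\]
Such congruences can be added, and multiplied on the left by stable TFMs.

A pencil is \emph{admissible} if it has a stable inverse. By the
Weierstrass form, this agrees with the eigenvalue definition in
\cite{source}. A realization
\begin{equation}\label{eq:real}
\tf G=C(sE-A)^{-1}B+D
\end{equation}
is \emph{strongly stabilizable and detectable} if $A+BF-sE$ and $A+HC-sE$
are admissible for some $F$ and $H$ (see \cite{varga} for the equivalent
rank conditions).

Each block of an interconnection is given either by a TFM or by a
realization, and carries its own disturbances $w$ and $n$:
\[
y=\tf G(u+w)+n\qquad\text{or}\qquad (sE-A)x=Bu+w,\quad y=Cx+Du+n.
\]
The interconnection is then a square system $\tf L\zeta=\tf J\rho$, where
$\zeta$ collects the outputs and descriptor vectors, and $\rho$ collects
the disturbances and exogenous inputs. It is \emph{internally stable} if
$\tf L$ is invertible and $\tf L^{-1}\tf J$ is stable. For TFM blocks,
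this means well-posedness and stability of all closed-loop maps. If all
blocks are realizations, it means that the closed-loop pencil is
admissible. We use the following test:
\begin{equation}\label{eq:test}
\text{internal stability holds if }\rho\sim0
\text{ forces every solution to satisfy }\zeta\sim0.
\end{equation}
Indeed, a nonzero vector in the kernel of $\tf L$, multiplied by a high
power of $s$, would be an unstable solution for $\rho=0$. Hence $\tf L$
is invertible, and constant vectors $\rho$ show that $\tf L^{-1}\tf J$ is
stable.

\subsection{Coprime factors and the class of controllers}

A \emph{doubly coprime factorization} (DCF) of $\tf G$ consists of eight
stable TFMs such that $\tf G=\tf N\tf M^{-1}=\wt M^{-1}\wt N$ and
\begin{equation}\label{eq:bez}
\mat{\wt Y&-\wt X\\-\wt N&\wt M}\mat{\tf M&\tf X\\\tf N&\tf Y}=I.
\end{equation}
The formulas in point $\mathbf{(a)}$ below are classical
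\cite{NJB,takaba}. We include their proof for completeness.

\begin{lemma}\label{lem:real}
Consider \eqref{eq:real}, and let $\tf R_F:=(sE-A-BF)^{-1}$ and
$\tf R_H:=(sE-A-HC)^{-1}$ be stable. Then:
\begin{enumerate}
\item[$\mathbf{(a)}$] A DCF of $\tf G$, with
$\tf M^{-1}=I-F(sE-A)^{-1}B$, is given by
\begin{subequations}\label{eq:dcf}
\begin{align}
\mat{\wt Y&-\wt X\\-\wt N&\wt M}
&:=\mat{I&0\\-D&I}+\mat{F\\C}\tf R_H\mat{-B-HD&H},\label{eq:left}\\
\mat{\tf M&\tf X\\\tf N&\tf Y}
&:=\mat{I&0\\D&I}+\mat{F\\C+DF}\tf R_F\mat{B&-H};\label{eq:right}
\end{align}
\end{subequations}
\item[$\mathbf{(b)}$] If $(sE-A)x\sim Bu$ and $y\sim Cx+Du$, then
$y\sim\tf Gu'$ for some $u'\sim u$. If, in addition, $u$ and $y$ are
stable, then so is $x$.
\end{enumerate}
\end{lemma}
\begin{proof}Given in the Appendix.\end{proof}

Controllers may be built from any DCF of $\tf G$. We fix one, and mark it
with primes to distinguish it from \eqref{eq:dcf}. Let $\mathcal K$ be
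the class of controllers
\begin{equation}\label{eq:K}
\tf K=\tf U^{-1}\tf V,\qquad \tf U:=\wt Y'+\tf Q\wt N',\qquad
\tf V:=\wt X'+\tf Q\wt M',
\end{equation}
with $\tf Q$ stable and $\det\tf U\not\equiv0$. By \eqref{eq:bez}, we
have $\tf U\tf M'-\tf V\tf N'=I$.

\begin{remark}
This is the class used in \cite{source}, whose further condition
$\det(\tf Y'+\tf N'\tf Q)\not\equiv0$ is automatic. Indeed,
\eqref{eq:bez} gives
$\tf U(\tf X'+\tf M'\tf Q)=\tf V(\tf Y'+\tf N'\tf Q)$. Thus
$(\tf Y'+\tf N'\tf Q)a=0$ implies $(\tf X'+\tf M'\tf Q)a=0$, and then
$a=0$ because the second factor in \eqref{eq:bez} is invertible.
\end{remark}

\section{Theoretical results}\label{sec:theory}

\subsection{Problem statement}\label{subsec:setting}

We adopt the hypotheses of \cite[Theorem III.1]{source}. The $p\times m$
network $\tf G$ has a strongly stabilizable and detectable realization
\eqref{eq:real}. The pencil $A+BF-sE$ is admissible, and the resulting
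factors in \eqref{eq:right} are realized as
\[
\mat{\tf N\\\tf M}=C_r(sE_r-A_r)^{-1}B_r+D_r,
\]
with $E_r$ invertible and $A_r-sE_r$ admissible. The invertible matrix
$H_r$ satisfies $H_r^\top H_r=D_r^\top D_r$. Finally, $F_r$ is the
stabilizing Riccati feedback. This means that $A_r+B_rF_r-sE_r$ is
admissible and that, for a symmetric $X_r$,
\begin{equation}\label{eq:ric}
\begin{aligned}
E_r^\top X_rA_r+A_r^\top X_rE_r+C_r^\top C_r&=F_r^\top H_r^\top H_rF_r,\\
B_r^\top X_rE_r+D_r^\top C_r&=-H_r^\top H_rF_r.
\end{aligned}
\end{equation}
Define
\[
\tf G_0:=H_r\big(I-F_r(sE_r-A_r)^{-1}B_r\big),\qquad
\wh N:=\tf N\tf G_0^{-1},\qquad \wh M:=\tf M\tf G_0^{-1}.
\]
Both $\tf G_0$ and
$\tf G_0^{-1}=(I+F_r(sE_r-A_r-B_rF_r)^{-1}B_r)H_r^{-1}$ are stable, so
$\tf G=\wh N\wh M^{-1}$ is a stable right coprime factorization. For
$\epsilon\in(0,1]$, let $\mathcal C_{\tf G}^\epsilon$ consist of the TFMs
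\begin{equation}\label{eq:class}
\tf G_{\tf\Delta}=(\wh N+\tf\Delta_N)(\wh M+\tf\Delta_M)^{-1},\qquad
\tf\Delta:=\mat{\tf\Delta_N\\\tf\Delta_M}\text{ stable},\qquad
\|\tf\Delta\|_\infty<\epsilon,
\end{equation}
for which the inverse exists.

\begin{remark}
The factorization is normalized \cite{vargaN}, so \eqref{eq:class} is the
uncertainty class of \cite{source}. To check this, take $s$ on the
imaginary axis, $v\in\mathbb C^m$ and $\xi:=(sE_r-A_r)^{-1}B_rv$. By
\eqref{eq:ric},
\[
\|C_r\xi+D_rv\|^2+2\operatorname{Re}\big((E_r\xi)^*X_r(A_r\xi+B_rv)\big)
=\|H_r(v-F_r\xi)\|^2 .
\]
The middle term is zero because $A_r\xi+B_rv=sE_r\xi$. Hence
$\|\tf N(s)v\|^2+\|\tf M(s)v\|^2=\|\tf G_0(s)v\|^2$.
\end{remark}

When $\tf U^{\rm diag}$ is invertible, the \emph{NRF implementation} of
\eqref{eq:K} is
\begin{equation}\label{eq:nrf}
u=\tf\Phi u+\tf\Gamma y,\qquad
\tf\Phi:=I-(\tf U^{\rm diag})^{-1}\tf U,\qquad
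\tf\Gamma:=(\tf U^{\rm diag})^{-1}\tf V.
\end{equation}
Here $\mat{\tf\Phi&\tf\Gamma}$ may be a single block or may be split by
rows into subcontrollers. In both cases the communicated copies of $u$
are disturbed. In \cite{source}, the inverses of $\tf U$ and
$\tf U^{\rm diag}$ are also required to be proper, which our stability
proof does not use. The problem is to certify that \eqref{eq:nrf}
stabilizes all of $\mathcal C_{\tf G}^\epsilon$.

\subsection{Robust stabilization}

Consider the generalized plant from $(w_1,w_2,u)$ to $(z,y)$,
\begin{equation}\label{eq:T}
\tf T^\epsilon:=\left[\begin{array}{cc|c}
0&-\epsilon\wh M^{-1}&\epsilon\wh M^{-1}\\\hline
I&-\tf G&\tf G\end{array}\right].
\end{equation}
With the abbreviation $v:=u-w_2-Fx$, the realization in
\cite[(17)]{source} reads
\begin{subequations}\label{eq:Treal}
\begin{align}
(sE-A)x&=B(u-w_2),& y&=Cx+D(u-w_2)+w_1,\label{eq:Ta}\\
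(sE_r-A_r)x_r&=B_rv,& z&=\epsilon H_r(v-F_rx_r).\label{eq:Tb}
\end{align}
\end{subequations}
It realizes \eqref{eq:T}, since $z=\epsilon\tf G_0v$ and, by Lemma
\ref{lem:real}, $v=\tf M^{-1}(u-w_2)$.

\begin{theorem}[{\cite[Theorem III.1]{source}}]\label{thm:main}
Under the hypotheses of Section \ref{subsec:setting}, and for any DCF of
$\tf T^\epsilon_{22}=\tf G$, the following hold:
\begin{enumerate}
\item[$\mathbf{(a)}$] The class $\mathcal K$ is nonempty, and each
$\tf K\in\mathcal K$ internally stabilizes the realization
\eqref{eq:Treal} of $\tf T^\epsilon$;
\item[$\mathbf{(b)}$] If $\tf K\in\mathcal K$ admits the implementation
\eqref{eq:nrf} and
$\|\mathcal F_\ell(\tf T^\epsilon,\tf K)\|_\infty\le1$, then
\eqref{eq:nrf} internally stabilizes every
$\tf G_{\tf\Delta}\in\mathcal C_{\tf G}^\epsilon$.
\end{enumerate}
The controller blocks and $\tf G_{\tf\Delta}$ may be given by their TFMs
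or by any strongly stabilizable and detectable realizations.
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

\section{Convex procedure}\label{sec:algo}

\subsection{Procedure setup}

We restate the construction of \cite[Section IV]{source}. The sparsity
constraints are encoded by fixed stable TFMs
$\tf Q_0,\tf Q_1,\dots,\tf Q_q$. For $i\ge1$, let $A_i$ and $b_i$ be the
state and input matrices of a minimal realization of
$\operatorname{vec}(\tf Q_i)$. The design variable
$\theta:=(A_x,b_x,C_x,d,F_1,\dots,F_q)$ determines
\[
\tf x:=C_x(sI-A_x)^{-1}b_x+d,\qquad
\tf m_i:=1+F_i(sI-A_i-b_iF_i)^{-1}b_i,\qquad
\wh Q:=\sum_{i=1}^q\tf m_i\tf x_i\tf Q_i,
\]
and the parameter in \eqref{eq:K} is $\tf Q=\tf Q_0+\wh Q$. The series
realization $(A_Q,B_Q,C_Q,D_Q)$ of $\wh Q$ in \cite[(23)]{source} is
affine in $\theta$. Its state matrix is block triangular, with copies of
$A_x$ and $A_i+b_iF_i$ on the diagonal.

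By \eqref{eq:cl} in the Appendix, the closed-loop map is affine in
$\tf Q$ with stable coefficients. It can therefore be written as
$\tf T_\theta:=\mathcal F_\ell(\tf T^f,\wh Q)$, with $\tf T^f$ stable and
$\tf T^f_{22}=0$. A minimal realization $(A^f,B^f_j,C^f_i,D^f_{ij})$ of
$\tf T^f$ gives the following realization of $\tf T_\theta$:
\begin{gather*}
\mat{\ol A&\ol B}=W_0+A_SW,\qquad
\mat{\ol C&\ol D}=\mat{C_1^f&0&D_{11}^f}+D_{12}^f\mat{D_Q&C_Q}W,\\
W_0:=\mat{A^f&0&B_1^f\\0&0&0},\qquad
W:=\mat{C_2^f&0&D_{21}^f\\0&I&0},\qquad
A_S:=\mat{B_2^fD_Q&B_2^fC_Q\\B_Q&A_Q}.
\end{gather*}
The TFMs $\tf U$ and $\tf U^{\rm diag}$ have proper inverses exactly when
$\tf U(\infty)$ and its $m$ diagonal entries are invertible. Write these
$m+1$ matrices as $Z^l(d)=Z_0^l+\sum_{i=1}^qd_iZ_i^l$. The design problem
\cite[(28)]{source} is
\begin{equation}\label{eq:prob}
A_x\text{ and all }A_i+b_iF_i\text{ Hurwitz},\qquad
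\|\tf T_\theta\|_\infty<1,\qquad \det Z^l(d)\ne0\ \text{ for all }l.
\end{equation}

\subsection{Numerical formulation}

Let $\omega$ collect $\theta$, the symmetric matrices
$P_i,P_x,P,\ol P^D$, and the further variables
$\ol P_i,\ol P_x,\ol P,\ol d$. Put $\mat{\Pi_A&\Pi_B}:=PW_0+\ol PW$,
partitioned like $\mat{\ol A&\ol B}$. Let $\mathcal L$ be the convex set
defined by the linear matrix inequalities (LMIs) $P_i,P_x,P\succ0$ and
\begin{subequations}\label{eq:lmi}
\begin{gather}
-2\sym(\ol P_x)\succ0,\qquad
-2\sym(P_iA_i^\top+\ol P_ib_i^\top)\succ0,\qquad
-\mat{2\sym(\Pi_A)&\Pi_B&\ol C^\top\\\Pi_B^\top&-I&\ol D^\top\\
\ol C&\ol D&-I}\succ0,\label{eq:lmia}\\
(Z_0^l)^\top Z_0^l+2\sum_{i=1}^qd_i\sym\big((Z_0^l)^\top Z_i^l\big)
+\sum_{i,j=1}^q\ol P^D_{ij}(Z_i^l)^\top Z_j^l\succ0
\quad\text{for all }l.\label{eq:lmib}
\end{gather}
\end{subequations}
The \emph{margin} $\delta(\omega)$ is the least eigenvalue of the
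matrices in \eqref{eq:lmi}. The \emph{residual} is
$r(\omega):=\|T_C-T_AT_B\|_*$, where
\begin{align*}
T_A&:=\mathcal D(P_1,\dots,P_q,P_x,\ol d,P,0),\\
T_B&:=\mathcal D(F_1^\top,\dots,F_q^\top,A_x^\top,d^\top,A_S,0),\\
T_C&:=\mathcal D(\ol P_1,\dots,\ol P_q,\ol P_x,\ol P^D,\ol P,\ol d-d).
\end{align*}
Let $n_T$ be the number of columns of $T_A$.

We use two textbook facts \cite{ZD}. By Lyapunov's theorem, $A$ is
Hurwitz if and only if $\sym(PA^\top)\prec0$ for some $P\succ0$. By the
Bounded Real Lemma, $\ol A$ is Hurwitz and $\|\tf T_\theta\|_\infty<1$ if
and only if the last inequality of \eqref{eq:lmia} holds with
$\Pi_A=P\ol A$ and $\Pi_B=P\ol B$ for some $P\succ0$.

\subsection{The iteration and its guarantees}

Algorithm 1 of \cite{source}, adapted there from \cite{DV}, starts at a
point $\omega^0\in\mathcal L$ with $\ol d=d$. At step $k\ge1$, it sets
$X:=T_A(\omega^{k-1})$ and $Y:=T_B(\omega^{k-1})$, and minimizes the
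convex function
\begin{equation}\label{eq:cost}
J_k(\omega):=\left\|\mat{T_C+XY-T_AY-XT_B&T_A-X\\T_B-Y&I_{n_T}}\right\|_*
\end{equation}
over $\mathcal L$, subject to $T_B=Y$ for odd $k$ and to $T_A=X$ for even
$k$. With $r^k:=r(\omega^k)$ and tolerances $\eta_1,\eta_2>0$, it stops
when $r^{k-1}-r^k<\eta_1$ or $r^k<\eta_2$. Since the LMIs are strict, a
minimizer need not exist. We therefore allow any feasible $\omega^k$ with
$J_k(\omega^k)\le J_k(\omega^{k-1})$, which includes every minimizer.

\begin{theorem}[{cf. \cite[Theorem IV.1]{source}}]\label{thm:algo}
Let
$\kappa:=2\max\big\{1,\|W\|,\max_i\|b_i\|,
\max_l\sum_{i=0}^q\|Z_i^l\|^2\big\}$. Then:
\begin{enumerate}
\item[$\mathbf{(a)}$] From any initialization, $r^k$ is nonincreasing and
the procedure stops within $\lfloor r^0/\eta_1\rfloor+1$ steps. If
\eqref{eq:prob} is feasible, there are initializations with $r^0=0$, and
from each of them the procedure returns a solution;
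\item[$\mathbf{(b)}$] If $\omega\in\mathcal L$ and
$\kappa r(\omega)<\delta(\omega)$, then $\theta$ solves \eqref{eq:prob}.
In particular, termination with $r^k<\eta_2\le\delta(\omega^k)/\kappa$
yields a solution;
\item[$\mathbf{(c)}$] If \eqref{eq:prob} is feasible and the order of
$\tf x$ may be increased, then an initialization with $r^0=0$ can be
found by solving finitely many LMI problems and evaluating finitely many
determinants.
\end{enumerate}
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

\begin{remark}
The cost \eqref{eq:cost} and the use of alternation to make it converge
are due to \cite{DV}. Point $\mathbf{(c)}$ uses the familiar Ritz
approximation of the Youla parameter \cite{BB,AR}. Its proof produces a
solution of \eqref{eq:prob} outright, so the alternating steps are needed
only if the order of $\tf x$ is restricted.
\end{remark}

\section{Numerical example}\label{sec:example}

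The wording of \cite[Theorem IV.1]{source} can be read as promising a
solution from every initialization, or from every run that ends with a
residual below a small fixed $\eta_2$. Theorem \ref{thm:algo} makes
neither claim, because both are false.

Take $\tf G=1$, with $E=D=1$, $A=-1$ and $B=C=F=H=0$, and use the DCF
\eqref{eq:dcf}. Let $\epsilon=\frac12$, $H_r=\sqrt2$, $q=1$, $\tf Q_0=0$,
$\tf Q_1=1$, and let $\tf x=d$ be constant. Then
\[
\tf U=1+d,\qquad \tf V=d,\qquad
\tf T_\theta=\tfrac1{\sqrt2}\mat{d&-1-d},
\]
so $d=0$ solves \eqref{eq:prob}. The LMIs and the residual reduce to
\[
d^2+(1+d)^2<2,\qquad 1+2d+\ol P^D>0,\qquad
r=|\ol P^D-\ol dd|+|\ol d-d|.
\]
Given any tolerances, choose $0<t<\min\{\eta_2,\frac14\}$ and start at
$d=\ol d=-1$ and $\ol P^D=1+t$. This is a valid initialization, with
$r^0=t$. The first step freezes $T_B$, and hence $d$, and gives
$r^1\le t<\eta_2$. The procedure thus passes its residual test and stops
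with $\tf U=0$, which defines no controller.

The failure is not caused by the strictness of the LMIs. If we impose
$\delta(\omega)\ge t$, the starting point remains feasible, and every
feasible point with $d=-1$ has $r\ge\ol P^D-1\ge t$. By
\eqref{eq:descent} in the Appendix, the starting point is then an exact
minimizer at the first step, and the outcome is the same.

\section{Conclusion}\label{sec:end}

For strongly stabilizable and detectable descriptor networks, the robust
stabilization theorem of \cite{source} follows from the congruence
$\tf Uu\sim\tf Vy$ and one perturbed B\'ezout identity. The accompanying
procedure terminates from every initialization, although not always at a
solution. Its output is certified whenever the residual is small relative
to the LMI margin.

\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:real}:} For point $\mathbf{(a)}$,
consider the equations
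\[
(sE-A)x=Bu-He,\qquad v=u-Fx,\qquad e=y-Cx-Du.
\]
Given $(u,y)$, they have a unique solution, with
$x=\tf R_H((B+HD)u-Hy)$, and the map $(u,y)\mapsto(v,e)$ is
\eqref{eq:left}. Given $(v,e)$, they have a unique solution, with
$x=\tf R_F(Bv-He)$, and the map $(v,e)\mapsto(u,y)$ is \eqref{eq:right}.
This proves \eqref{eq:bez}.

The solutions with $e=0$ are those with $u$ arbitrary,
$x=(sE-A)^{-1}Bu$ and $y=\tf Gu$. They satisfy $u=\tf Mv$, $y=\tf Nv$ and
$\wt My=\wt Nu$. This gives the formula for $\tf M^{-1}$, along with
$\tf G=\tf N\tf M^{-1}$ and $\wt M\tf G=\wt N$. If $\wt My=0$, the
solution determined by $(0,y)$ has $e=0$, so $y=0$. Thus $\wt M$ is
invertible.

For point $\mathbf{(b)}$, put $v:=u-Fx$. Then $x\sim\tf R_FBv$, whence
$u\sim\tf Mv$ and $y\sim\tf Nv$, so we may take $u':=\tf Mv$. The last
claim follows from $x\sim\tf R_H((B+HD)u-Hy)$.\qed

\medskip
\textbf{Proof of Theorem \ref{thm:main}:}

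\emph{Step 1: the closed-loop map.} Since $(\tf U-\tf V\tf G)\tf M'=I$,
we have
\[
\tf S:=\tf U\wh M-\tf V\wh N=(\tf M')^{-1}\wh M.
\]
Thus $\tf S$ does not depend on $\tf Q$, and
$\tf S^{-1}=\tf G_0\tf M^{-1}\tf M'=\tf G_0(\wt Y\tf M'-\wt X\tf N')$ is
stable. The equations of \eqref{eq:T} are
$u=w_2+\epsilon^{-1}\wh Mz$ and $y=w_1+\epsilon^{-1}\wh Nz$. Substituting
them in $\tf Uu=\tf Vy$ determines $z$ uniquely, and gives
\begin{equation}\label{eq:cl}
\tf T_{\rm cl}:=\mathcal F_\ell(\tf T^\epsilon,\tf K)
=\epsilon\tf S^{-1}\mat{\tf V&-\tf U}.
\end{equation}

We now apply the test \eqref{eq:test}. Let all disturbances and exogenous
inputs be stable, and take any solution of the loop in $\mathbf{(a)}$ or
in $\mathbf{(b)}$. By Lemma \ref{lem:real}$\mathbf{(b)}$, each block
given by a strongly stabilizable and detectable realization satisfies its
TFM equation up to stable changes of input and output. Its descriptor
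vector is stable once $u$ and $y$ are. In case $\mathbf{(a)}$ we apply
this to \eqref{eq:Ta} and set $\tf\Delta:=0$.

\emph{Step 2: the controller.} We claim that
\begin{equation}\label{eq:key}
\tf Uu\sim\tf Vy.
\end{equation}
In case $\mathbf{(a)}$, we have $u\sim\tf Ky'$ with $y'\sim y$, and we
multiply by $\tf U$. In case $\mathbf{(b)}$, a single subscript denoting
a row, we have $u_i\sim\tf\Phi_iu'+\tf\Gamma_iy'$, where $u'\sim u$ and
$y'\sim y$ may depend on $i$. Multiplying by the stable scalar
$\tf U_{ii}$ gives
\[
\tf U_{ii}u_i\sim\tf U_{ii}u'_i-\tf U_iu'+\tf V_iy'.
\]
All coefficients are now stable, so the primes can be dropped. What
remains is row $i$ of \eqref{eq:key}.

\emph{Step 3: the loop.} The plant gives $y\sim\tf G_{\tf\Delta}u''$ with
$u''\sim u$. With $\xi:=(\wh M+\tf\Delta_M)^{-1}u''$, this reads
\[
u\sim(\wh M+\tf\Delta_M)\xi,\qquad y\sim(\wh N+\tf\Delta_N)\xi.
\]
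By \eqref{eq:key} and \eqref{eq:cl},
\[
0\sim\tf S^{-1}(\tf Uu-\tf Vy)
\sim\big(I-\epsilon^{-1}\tf T_{\rm cl}\tf\Delta\big)\xi.
\]
In both cases $\|\epsilon^{-1}\tf T_{\rm cl}\tf\Delta\|_\infty<1$. By the
maximum modulus principle, the matrix multiplying $\xi$ is nonsingular on
the closed right half-plane and at infinity, so its inverse is stable.
Hence $\xi$, $u$ and $y$ are stable, which proves $\mathbf{(b)}$. In case
$\mathbf{(a)}$, $x$ and $v$ are then stable, and so are $x_r$ and $z$, by
\eqref{eq:Tb} and the admissibility of $A_r-sE_r$.

It remains to see that $\mathcal K$ is nonempty. By \eqref{eq:bez},
$N_\infty:=\wt N'(\infty)$ is injective on the kernel of
$Y_\infty:=\wt Y'(\infty)$. A complement of the range of $Y_\infty$ has
the same dimension as this kernel. Choose a constant $\tf Q$ with range
in that complement and injective on
$N_\infty\operatorname{Ker}Y_\infty$. Then
$\tf U(\infty)=Y_\infty+\tf QN_\infty$ has trivial kernel.\qed

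\medskip
\textbf{Proof of Theorem \ref{thm:algo}:} We begin with point
$\mathbf{(b)}$. Each diagonal block of $T_C-T_AT_B$ has spectral norm at
most $r$. Replacing $\ol P_x$, $\ol P_i$ and $\ol P$ by $P_xA_x^\top$,
$P_iF_i^\top$ and $PA_S$ therefore changes each matrix in \eqref{eq:lmia}
by at most $\kappa r<\delta$ in norm. The inequalities persist, so
Lyapunov's theorem and the Bounded Real Lemma give the first two
conditions in \eqref{eq:prob}.

Suppose that $Z^l(d)v=0$ for a unit vector $v$. Put $a_i:=Z_i^lv$, so
that $\sum_{i\ge1}d_ia_i=-a_0$. Write $\ol P^D=dd^\top+ed^\top+R$, where
$e:=\ol d-d$ and $R:=\ol P^D-\ol dd^\top$ have norm at most $r$. The
quadratic form of \eqref{eq:lmib} at $v$ equals
\[
\|Z^l(d)v\|^2-\sum_{i\ge1}e_ia_i^\top a_0
+\sum_{i,j\ge1}R_{ij}a_i^\top a_j
\le2r\sum_{i=0}^q\|a_i\|^2\le\kappa r<\delta.
\]
This contradicts the definition of $\delta$ and proves $\mathbf{(b)}$.

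For point $\mathbf{(a)}$, let $\Omega$ be the matrix in \eqref{eq:cost}.
Its upper left block is $T_C-T_AT_B+(T_A-X)(T_B-Y)$, and the last product
vanishes at every feasible point of step $k$. The average of $\Omega$ and
$\mathcal D(I,-I)\,\Omega\,\mathcal D(I,-I)$ is therefore
$\mathcal D(T_C-T_AT_B,I_{n_T})$. The two averaged matrices have the same
singular values, so the triangle inequality gives
\begin{equation}\label{eq:descent}
r(\omega)+n_T\le J_k(\omega).
\end{equation}
The point $\omega^{k-1}$ is feasible and attains equality. Hence
$r^k+n_T\le J_k(\omega^k)\le J_k(\omega^{k-1})=r^{k-1}+n_T$. Every step
before the last lowers the nonnegative residual by at least $\eta_1$,
which bounds the number of steps.

Now let $\theta$ solve \eqref{eq:prob}. Since $\tf T^f_{22}=0$, we have
$\det(sI-\ol A)=\det(sI-A^f)\det(sI-A_Q)$, so $\ol A$ is Hurwitz. Take
$P_i$, $P_x$ and $P$ from Lyapunov's theorem and the Bounded Real Lemma,
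set $\ol d:=d$, and define the other barred variables by $T_C=T_AT_B$.
Then \eqref{eq:lmia} holds, and \eqref{eq:lmib} becomes
$Z^l(d)^\top Z^l(d)\succ0$. This is an initialization with $r^0=0$. From
any such initialization all residuals vanish, so $\mathbf{(b)}$ applies
to the output.

For point $\mathbf{(c)}$, take $F_i=0$ and
$\tf x=\sum_{j=0}^\nu c_j(s+1)^{-j}$ with $c_j\in\mathbb R^q$, for
$\nu=0,1,2,\dots$ in turn. Then $\tf T_\theta$ is a fixed stable TFM plus
a linear combination of fixed stable TFMs, whose coefficients are the
entries of the $c_j$. Stacking realizations of these terms places the
$c_j$ only in the output and feedthrough matrices. By the Bounded Real
Lemma, $\|\tf T_\theta\|_\infty<1$ is then an LMI problem.

This problem is feasible for large $\nu$. Indeed, let $\theta^\star$
solve \eqref{eq:prob}. As functions of $\lambda:=2/(s+1)-1$, the stable
TFMs $\tf m_i^\star\tf x_i^\star$ are holomorphic near the closed unit
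disk, so their Taylor polynomials converge to them in
$\mathcal H_\infty$ norm.

Take a solution for the first feasible $\nu$. The polynomial
$\prod_l\det Z^l(d)$ has degree at most $2m$ and is nonzero at $d^\star$.
It cannot vanish on a whole product grid with $2m+1$ values per
coordinate. Choose such a grid so close to $c_0$ that the strict LMI
persists, and move $d=c_0$ to a grid point where the polynomial is
nonzero. The resulting $\theta$ solves \eqref{eq:prob}, and the
construction in $\mathbf{(a)}$, which requires only LMIs once $\theta$ is
fixed, gives the initialization.\qed

\end{document}
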